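# Wireless Compressive Sensing with Arbitrary Power Statistics: Matching Bounds on the Number of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ sensors that send a $k$-sparse field to a fusion center over a Rayleigh-fading multiple-access channel. Yang, Tan, Ho, Ting and Guan proved that if each sensor transmits with probability $p$, then order $p^{-2}(\rho_{\max}/\rho_{\min})\,k\log(n/k)$ measurements give the restricted isometry property (RIP). Here $\rho_{\max}/\rho_{\min}$ is a restricted condition number. We allow each sensor its own arbitrary power distribution with finite mean, and we identify the quantity that governs the RIP. It is the level $T(\alpha)$ at which clipping the individual transmissions removes a fraction $\alpha$ of the received power. For an incoherent basis and restricted eigenvalues of order one, $Ck\log(en/k)(1+T(c/k))$ measurements suffice. Conversely, $ck\log(en/k)(1+T(C/k))$ measurements are needed to keep the expected distortion small. Both bounds hold for every such basis and every power distribution. They yield the system delay for light-tailed and heavy-tailed powers, and an order-optimal random access rule.

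## I. Introduction

Energy harvesting sensors can transmit only occasionally, and their signals reach the fusion center (FC) with very different powers. Concurrent transmissions add up in the air, so each time slot gives the FC one random linear measurement of the field. This paper asks how many slots are needed before these measurements satisfy the RIP.

In [1], Yang *et al.* considered sensors with fixed, unequal powers and a common transmit probability $p$. Using the sub-Gaussian theory of [2], they showed that

$$m>\frac{c_1\,\rho_{\max}}{p^2\beta^2\rho_{\min}}\,k\log\frac{5en}{k}\tag{1}$$

slots give relative distortion at most $\beta$ on all $k$-sparse vectors. The optimal sub-Gaussian bounds of Jeong *et al.* [3] reduce $p^{-2}$ to $p^{-1}\log(2/p)$. In [4], Wimalajeewa and Varshney gave sufficient conditions for recovery in terms of the extreme transmit probabilities and channel gains. A bound that grows like $1/p$, however, requires every sensor to transmit many times.

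Much less activity is needed when the basis is incoherent and the powers are equal. With one sensor per slot and no fading, the sensing matrix is a subsampled unitary matrix. Following [5]–[7], Burstein *et al.* [8] showed that $O(k\log k\log(n/k))$ rows suffice at fixed distortion when all entries have equal modulus. Błasiok *et al.* [9] had shown that the Walsh basis needs this order. In [10], Nelson *et al.* combined $\log^{6.5}n$ sampled rows per measurement with random signs, and obtained the RIP from $O(k\log n\log^2(k\log n))$ measurements. The general theory of sparse embeddings in [11] also loses logarithmic factors. None of these works determines the cost of unequal or fluctuating powers.

Our contributions are the following.

1. We prove an RIP bound for arbitrary independent powers with finite means. For the scheme of [1] with equal powers and the Fourier basis, it replaces $p^{-2}$ in (1) by $1+(\log k)/(pn)$, at fixed accuracy and confidence.
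2. We prove a converse of the same form. It applies to each basis and each power distribution individually, rather than to a worst case.
3. We determine the effect of inhomogeneity. It can increase the delay by an unbounded factor even when $\rho_{\max}/\rho_{\min}\to1$. Transmit probabilities proportional to the average received powers remove this penalty and are optimal up to constants.

Section II describes the model and Section III introduces the clipping level. Section IV states the main results, Section V concludes, and Section VI proves the two theorems.

Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to constant factors. We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_l$ for the standard basis vectors, and $\mathrm{KL}$ for relative entropy.

## II. System Model

The sensor data form the vector $\boldsymbol\Psi\mathbf x\in\mathbb C^n$, where $\boldsymbol\Psi$ is unitary and $\mathbf x$ is $k$-sparse. The coherence of the basis is $K=n\max_{j,l}|\Psi_{jl}|^2$. It equals one for the Fourier and Walsh bases.

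In slot $i$, sensor $j$ has a random *strength* $\lambda_{ij}\ge0$, which accounts for its transmit power, path loss and shadowing. A silent sensor has strength zero. The fading coefficient is $g_{ij}\sim\mathcal{CN}(0,1)$. All these variables are independent, and the law of $\lambda_{ij}$ depends only on $j$. We put $\mu_j=\mathbb E\lambda_{ij}$ and normalize so that $\sum_j\mu_j=1$.

After $m$ slots, the FC observes $\mathbf{Ax}$ plus noise, where

$$\mathbf A=\frac1{\sqrt m}\Big[\sqrt{n\lambda_{ij}}\,g_{ij}\Big]_{i\le m,\,j\le n}\boldsymbol\Psi .$$

Thus $\mathbb E\|\mathbf{Ax}\|^2=\|\boldsymbol\Sigma\mathbf x\|^2$, with $\boldsymbol\Sigma=\mathrm{diag}(\sqrt{n\mu_j})\boldsymbol\Psi$.

The scheme of [1] is the special case

$$\lambda_{ij}=\eta_{ij}\mu_j/p,\qquad \eta_{ij}\sim\mathrm{Bernoulli}(p),\qquad \mu_j=\gamma_j\Big/\sum_{j'}\gamma_{j'},\tag{2}$$

where $\gamma_j$ is the average received power of sensor $j$. The random signs used there are absorbed into $g_{ij}$.

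Let $\rho_{\min}$ and $\rho_{\max}$ be the extreme values of $\|\boldsymbol\Sigma\mathbf x\|^2$ over $k$-sparse unit vectors. We assume $\rho_{\min}>0$ and define the *distortion*

$$\Delta=\sup_{\mathbf x\ne0,\ \|\mathbf x\|_0\le k}\left|\frac{\|\mathbf{Ax}\|^2}{\|\boldsymbol\Sigma\mathbf x\|^2}-1\right|.$$

If $\Delta\le\beta$, then every $k$-sparse $\mathbf x$ satisfies

$$(1-\beta)\rho_{\min}\|\mathbf x\|^2\le\|\mathbf{Ax}\|^2\le(1+\beta)\rho_{\max}\|\mathbf x\|^2.\tag{3}$$

This is the RIP in the form established in [1], where $\beta$ is called $\beta_k$.

## III. The Clipping Level

One transmission arrives with power $\lambda_{ij}|g_{ij}|^2$. Since $|g_{ij}|^2$ is exponential, clipping all these powers at level $t$ removes the expected fraction

$$\sum_j\mathbb E\big(\lambda_{1j}|g_{1j}|^2-t\big)_+=\sum_j\mathbb E\,\lambda_{1j}e^{-t/\lambda_{1j}}$$

of the total. Terms with $\lambda_{1j}=0$ are read as zero.

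**Definition 1.** For $0<\alpha\le1$, the *clipping level* is

$$T(\alpha)=\min\Big\{t\ge0:\ \sum_j\mathbb E\,\lambda_{1j}e^{-t/\lambda_{1j}}\le\alpha\Big\}.$$

**Lemma 1.** Let $s=\sum_j\mathbb P(\lambda_{1j}>0)$ be the mean number of active sensors per slot. Then $T(\alpha)\ge s^{-1}\log(1/\alpha)$. If all strengths are at most $\lambda_{\max}$, then $T(\alpha)\le\lambda_{\max}\log(1/\alpha)$.

*Proof.* The sum in Definition 1 is the mean of $e^{-t/\lambda}$ under the probability measure that weights each transmission by its strength. Under this measure, $1/\lambda$ has mean $s$. By Jensen's inequality the sum is at least $e^{-ts}$. It is also at most $e^{-t/\lambda_{\max}}$. ∎

For (2) with equal powers the two bounds coincide, and $T(\alpha)=\log(1/\alpha)/(pn)$.

## IV. Main Results

### A. Restricted Isometry Property

**Theorem 1.** There is an absolute constant $C_1$ with the following property. Let $\beta,\varepsilon\in(0,1)$ and $\alpha=\beta^2\rho_{\min}/(C_1K)$. If

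$$m\ge\frac{k}{\alpha}\,\log\Big(\frac{en}{k\varepsilon}\Big)\Big(1+T\Big(\frac{\alpha\varepsilon}{k}\Big)\Big),\tag{4}$$

then $\mathbb E\Delta\le\beta$ and $\mathbb P(\Delta>\beta)\le\varepsilon$.

*Proof.* See Section VI-A. ∎

**Theorem 2.** Let $\boldsymbol\Psi$ be any unitary matrix. Suppose that $\mathbb E\max\|\mathbf{Ax}\|^2\le B\le k/32$, where the maximum is over $k$-sparse unit vectors. Then

$$m\ge\frac{ck}{B}\,\log\Big(\frac{en}{k}\Big)\Big(1+T\Big(\frac{32B}{k}\Big)\Big).$$

*Proof.* See Section VI-B. ∎

*Remark 1 (Equal powers).* Take (2) with equal powers and the Fourier basis, and fix $\beta$ and $\varepsilon$. At $p=(\log k)/n$, Theorem 1 needs $O(k\log(en/k))$ slots, as for a dense Gaussian matrix. The bound (1) is larger by a factor of order $n^2/\log^2k$, and the bound from [3] by at least order $n/\log k$. Theorem 2 shows that this value of $p$ cannot be lowered in order. The logarithm in [9] comes from the subgroup structure of the Walsh basis. Under Rayleigh fading, a logarithm is forced for every basis.

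*Remark 2 (Coherent bases).* When $K$ is large, a routine argument still improves (1). Under (2), fix $\mathbf x$ with $\|\boldsymbol\Sigma\mathbf x\|=1$. Each entry of $\sqrt m\mathbf{Ax}$ is conditionally complex Gaussian, with a variance that has mean one and is at most $1/p$. Its $2q$-th absolute moment is therefore at most $q!\,p^{1-q}$. Bernstein's inequality and the net in Step 1 of Section VI-A give $\Delta\le\beta$ with probability $1-2e^{-cmp\beta^2}$, once $m\ge Ck\log(en/k)/(p\beta^2)$.

*Remark 3 (Method and credit).* Decomposition by amplitude levels comes from [6], [7]. Encoding all levels by one entropic descent is the idea of [8], and Lemma 2 is a weighted version of it. Our weights are the fading tail probabilities, which is how $T$ enters. The reduction to a chaos process follows [10], [12]. Counting slots that meet a level set repeatedly is related to the Kahn–Szemerédi argument and its development in [13]. To avoid the logarithmic losses of an entropy integral, we run a second entropic descent along the chaining tree (Lemmas 3 and 5). This uses the link between regret bounds and tail bounds discussed in [14].

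### B. Achievable System Delay

We define the *system delay* $D$ as the least $m$ for which $\mathbb E\Delta\le1/2$. For the rest of Section IV, assume that

$$k\ge200,\qquad \tfrac12\le\rho_{\min}\le\rho_{\max}\le2,\tag{5}$$

and allow constants to depend on $K$.

**Corollary 1.** For all distributions of the strengths,

$$c\,k\log\frac{en}k\,\big(1+T(96/k)\big)\le D\le C\,k\log\frac{en}k\,\big(1+T(c/k)\big).$$

*Proof.* Apply Theorem 1 with $\beta=\varepsilon=1/2$, and Theorem 2 with $B=3$. ∎

The two sides have the same order whenever $1+T$ grows by a bounded factor as its argument is halved. This holds in the examples below.

**Corollary 2 (Optimal access rule).** Fix the power shares $\mu_j$ and a number $s>0$. Among all distributions of the strengths with at most $s$ active sensors per slot on average,

$$\min D\asymp k\log\frac{en}{k}\Big(1+\frac{\log k}{s}\Big).$$

This order is attained when sensor $j$ transmits with probability $p_j=\min\{1,s\mu_j\}$ and strength $\mu_j/p_j$.

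*Proof.* The lower bound follows from Corollary 1 and Lemma 1. For the upper bound, the $k$ largest entries in row $j$ of $\boldsymbol\Psi$ have squared norm at least $k/n$. Hence $k\mu_j\le\rho_{\max}\le2$. The proposed strengths are thus at most $\max\{1/s,2/k\}$, and Lemma 1 applies again. ∎

*Remark 4 (Recovery).* Suppose the restricted eigenvalues of order $2k$ lie in $[0.8,1.2]$. By (3), Theorem 1 with sparsity $2k$ and $\beta=0.1$ gives a restricted isometry constant of at most $0.32$. Basis pursuit denoising then recovers every $k$-sparse vector, with error at most a constant times the assumed bound on the noise norm [15, Theorem 6.12].

### C. Effect of Inhomogeneity

We now return to a common transmit probability.

**Corollary 3.** Let $\lambda_{ij}=\eta_{ij}y_{ij}/(pn)$, where the $y_{ij}$ are independent copies of a fixed variable $y\ge0$ with mean one. For large $k$,

$$D\asymp k\log\frac{en}k\Big(1+\frac{\tau_k}{pn}\Big),\tag{6}$$

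where the constants may depend on the law of $y$, and $\tau_k$ is as follows.

| Law of $y$ (tails as $z\to\infty$) | $\tau_k$ |
|---|---|
| Constant | $\log k$ |
| $-\log\mathbb P(y>z)\asymp z^a$, $a>0$ | $(\log k)^{1+1/a}$ |
| $\mathbb P(y>z)\asymp z^{-a}$, $a>1$ | $k^{1/(a-1)}$ |

Next, consider (2) with the $\gamma_j$ drawn once, independently, from a fixed truncated Gaussian law, as in [1]. If $k\to\infty$ and $k=o(\sqrt{n/\log n})$, then with probability tending to one, $\rho_{\min}$ and $\rho_{\max}$ are $1+o(1)$ and (6) holds with $\tau_k=(\log k)^{3/2}$.

*Proof.* In the first model $\boldsymbol\Sigma=\boldsymbol\Psi$, and $pnT(\alpha)$ is the solution $\tau$ of $\mathbb E\,ye^{-\tau/y}=\alpha$. The first row is immediate. For every $z>0$,

$$ze^{-\tau/z}\,\mathbb P(y>z)\le\mathbb E\,ye^{-\tau/y}\le e^{-\tau/z}+\mathbb E\,y1\{y>z\}.$$

The choice $z=\tau^{1/(a+1)}$ gives the second row. For the third row, take $z=\tau$ on the left, and use $\mathbb E\,ye^{-\tau/y}=\int_\tau^\infty\mathbb P(y|g|^2>z)\,dz=O(\tau^{1-a})$.

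In the second model, sub-Gaussian concentration shows that all entries of $\boldsymbol\Sigma^*\boldsymbol\Sigma-\mathbf I$ are $O(\sqrt{\log n/n})$ with high probability. Gershgorin's theorem gives the claim on the eigenvalues. Also, $n^{-1}\sum_j\gamma_j$ tends to a positive constant.

By Markov's inequality, $n^{-1}\sum_j\gamma_je^{-\tau/\gamma_j}\le k^{-2}$ at $\tau=C(\log k)^{3/2}$, with high probability. On the other hand, with high probability at least a fraction $k^{-1/4}$ of the $\gamma_j$ exceed $c\sqrt{\log k}$. The same average is then at least $k^{-1/2}$ when $\tau$ is a small multiple of $(\log k)^{3/2}$. Corollary 1 completes the proof. ∎

*Remark 5.* The sufficient condition (1) is insensitive to truncated Gaussian powers, as observed in [1]. The actual delay is insensitive only when enough sensors are active. For $pn\le\log k$, it exceeds the homogeneous delay by a factor of order $\sqrt{\log k}$.

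## V. Conclusion

For incoherent bases under Rayleigh fading, the number of measurements needed for the RIP depends on the power statistics through the clipping level at a fraction of order $1/k$. The upper and lower bounds agree up to constants in $m$ and in that fraction. The converse concerns expected distortion at fixed accuracy. We do not claim that the dependence of (4) on $\beta$, $\varepsilon$, $K$ or $\rho_{\min}$ is optimal.

## VI. Proofs of Main Results

### A. Proof of Theorem 1

We first prove four lemmas about a fixed family of transmissions, and then apply them in four steps. We identify $\mathbb C$ with $\mathbb R^2$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. The following standard facts are used.

- **(F1)** [16]. If $\boldsymbol\xi$ is standard Gaussian and $f$ is Lipschitz, then $\mathbb E\exp\inf_{\mathbf v}\{f(\mathbf v)+\|\boldsymbol\xi-\mathbf v\|^2/2\}\le\exp\mathbb Ef(\boldsymbol\xi)$. This is the dual form of Talagrand's transportation inequality.
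- **(F2)** [17, Chapter 2]. Let $\xi_i,\xi_i'$ be independent standard normal variables and $a_i\ge0$. Each of the following bounds fails with probability at most $2e^{-t}$:
$$\sum a_i\xi_i^2\le2\sum a_i+3t\max a_i,\qquad \Big|\sum a_i\xi_i\xi_i'\Big|\le C\big(\sqrt t\,\|\mathbf a\|+t\max a_i\big).$$
- **(F3)** [18]. Take independent uniformly random subsets of $\{1,\dots,m\}$ of prescribed sizes, and let $n_i$ count those containing $i$. By negative association, $\mathbb E\prod_if(n_i)\le\prod_i\mathbb Ef(n_i)$ for every nonnegative nondecreasing $f$.
- **(F4)** [19]. Let $Y=\max_x|\sum_iX_i(x)|$, where the $X_i$ are independent centered processes on a finite set, $|X_i(x)|\le b$ and $\sum_i\mathbb EX_i(x)^2\le v$. Then $Y\le C(\mathbb EY+\sqrt{vt}+bt)$ with probability at least $1-e^{-t}$.

Let $\Omega$ be a finite set of transmissions. Each $\omega\in\Omega$ has a strength $\lambda_\omega\in(0,1]$ and a linear functional $w_\omega:\mathbb C^n\to\mathbb C$ with $|w_\omega(\mathbf e_l)|^2\le\lambda_\omega$ for all $l$. Let $\mathcal N$ be a finite set of $k$-sparse vectors of norm at most one. Thus $|w_\omega(\mathbf x)|^2\le k\lambda_\omega$ on $\mathcal N$. In Lemmas 2–5, the numbers $L\le S$ satisfy

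$$L\ge k\log\frac{en}k,\quad \log|\mathcal N|\le6L,\quad k\sum_\omega e^{-2/\lambda_\omega}\le L,\quad \max_{\mathbf x\in\mathcal N}\sum_\omega|w_\omega(\mathbf x)|^2\le S.\tag{7}$$

Let $H$ be the power of two in $[10\sqrt k,20\sqrt k)$. A *scale* is any of the numbers $H,H/2,H/4,\dots$. Put $\kappa=\sqrt{S/L}$, and let $U$ be the least power of two with $U^4\ge\kappa$.

Consider the $4n$ atoms $\sqrt{2k}\,\zeta\mathbf e_l$, where $\zeta\in\{\pm1,\pm\mathrm i\}$. Write $\bar\pi$ for the mean of a distribution $\pi$ on the atoms, and $\pi_0$ for the uniform distribution. Each $\mathbf x\in\mathcal N$ is the mean of a distribution $\pi_{\mathbf x}$ with

$$\mathrm{KL}(\pi_{\mathbf x}\|\pi_0)\le\log(1+2n/k)\le2L/k.\tag{8}$$

Indeed, for each real coordinate $v$ of $\mathbf x$, put mass $|v|/\sqrt{2k}$ on the corresponding atom, and spread the remaining mass uniformly. The $\chi^2$ divergence from $\pi_0$ is at most $2n/k$, and $\mathrm{KL}\le\log(1+\chi^2)$.

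**Lemma 2 (Multiscale description).** There are nested partitions of $\mathcal N$, one for each scale $h$, and lengths $\ell_h(\mathbf x)\ge0$ that are constant on cells, with the following properties. Vectors in the same cell satisfy $|w_\omega(\mathbf x-\mathbf x')|\le h$ for all $\omega$. Moreover,

$$\sum_h\sum_{\text{cells at scale }h}e^{-\ell_h}\le e^{-L/k},\qquad \sum_hh^2\ell_h(\mathbf x)\le CL\quad(\mathbf x\in\mathcal N).$$

*Proof.* Fix $\mathbf x$, start from $\pi=\pi_0$, and process $h=H,H/2,\dots,2$ in turn. While some pair $(\omega,\zeta)$ has $\mathrm{Re}\,\zeta w_\omega(\mathbf x-\bar\pi)>h/4$, take the first such pair and update

$$\pi(\mathbf z)\ \propto\ \pi(\mathbf z)\exp\big(a\,\mathrm{Re}\,\zeta w_\omega(\mathbf z)\big),\qquad a=\frac h{8k\lambda_\omega}.$$

On the atoms, $|w_\omega|^2\le2k\lambda_\omega$. By Hoeffding's lemma, the update lowers $\mathrm{KL}(\pi_{\mathbf x}\|\pi)$ by at least $ah/4-a^2k\lambda_\omega=h^2/(64k\lambda_\omega)$. Hence (8) gives

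$$\sum_{\text{all updates}}h^2/\lambda_\omega\le128L.\tag{9}$$

Let $\mathbf t_h$ record how often each pair is used at scale $h$. Put two vectors in the same cell at scale $h$ if their records agree at all scales $h'\ge h$. The updates commute, so these vectors finish scale $h$ with the same $\pi$. Both are within $h/2$ of $\bar\pi$ under every $w_\omega$, which proves the first property.

Let $P$ be the law under which the counts are independent and geometric with ratios $\theta_\omega=e^{-2/\lambda_\omega}$. That is, a count equals $t$ with probability $(1-\theta_\omega)\theta_\omega^t$. By (7),

$$-\log P(\mathbf t_h)\le 8L/k+2\sum_{\text{updates at scale }h}1/\lambda_\omega .$$

For $h\ge2$, set $\ell_h=L/k+\sum_{h'\ge h}(1-\log P(\mathbf t_{h'}))$. For $h\le1$, use singletons and set $\ell_h=7L+\#\{h'\ge h\}$. The cells at the $q$-th scale contribute at most $e^{-L/k-q}$ to the first sum. The second bound follows from (9), geometric summation and $H^2\le400k$. ∎

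**Lemma 3 (Gaussian sums along a tree).** Let $\boldsymbol\xi_i$ be independent standard Gaussian vectors. Consider a countable forest of finite depth in which each node $v$ carries:

- an index set $\mathcal I_v$, disjoint from those of its ancestors;
- a real-affine map $\mathbf z_v(\mathbf y)=\mathbf M_v\mathbf y-\mathbf b_v$ from $\mathbb C^n$ to the space of $\boldsymbol\xi_v=(\boldsymbol\xi_i)_{i\in\mathcal I_v}$;
- numbers $u_v>0$ and $\ell_v\ge0$.

Put $\sigma_v=\max_{l,\zeta}\|\mathbf M_v(\zeta\mathbf e_l)\|$ and fix $\vartheta>0$. With probability at least $1-\sum_ve^{-\ell_v}$, every $\mathbf x\in\mathcal N$ and every path from a root satisfy

$$\sum_v\langle\boldsymbol\xi_v,\mathbf z_v(\mathbf x)\rangle\le\vartheta\Big(2L+\sum_vu_v^2\ell_v\Big)+\frac1\vartheta\sum_v\Big(\sigma_v^2+\frac{\|\mathbf z_v(\mathbf x)\|^2}{2u_v^2}\Big),$$

where the sums run along the path.

*Proof.* The function $\varphi_v(\mathbf y)=\langle\boldsymbol\xi_v,\mathbf z_v(\mathbf y)\rangle-\|\mathbf z_v(\mathbf y)\|^2/(2\vartheta u_v^2)$ is concave. Let $\pi^-$ be the distribution assigned to the parent of $v$, or $\pi_0$ if $v$ is a root. Define $\pi_v$ as the maximizer of $\varphi_v(\bar\pi)-\vartheta k\,\mathrm{KL}(\pi\|\pi^-)$, and let $V_v$ be the maximum. The maximizer is unique and has full support.

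Adding $\vartheta k\,\mathrm{KL}(\pi\|\pi_v)$ to this objective gives a function that is still concave and still stationary at $\pi_v$. Therefore

$$\varphi_v(\mathbf x)\le V_v+\vartheta k\big[\mathrm{KL}(\pi_{\mathbf x}\|\pi^-)-\mathrm{KL}(\pi_{\mathbf x}\|\pi_v)\big].$$

Summing along a path and using (8) gives $\sum_v\varphi_v(\mathbf x)\le2\vartheta L+\sum_vV_v$.

To bound $V_v$, condition on $\pi^-$, which is independent of $\boldsymbol\xi_v$. Define

$$\begin{aligned}f(\mathbf a)&=\max_\pi\big\{\langle\mathbf a,\mathbf z_v(\bar\pi)\rangle-\vartheta k\,\mathrm{KL}(\pi\|\pi^-)\big\}\\&=\vartheta k\log\mathbb E_{\mathbf z\sim\pi^-}e^{\langle\mathbf a,\mathbf M_v\mathbf z\rangle/(\vartheta k)}-\langle\mathbf a,\mathbf b_v\rangle .\end{aligned}$$

Jensen's inequality gives $\mathbb Ef(\boldsymbol\xi_v)\le\sigma_v^2/\vartheta$. Completing the square gives $V_v\le f(\mathbf a)+\vartheta u_v^2\|\boldsymbol\xi_v-\mathbf a\|^2/2$ for every $\mathbf a$. Now apply (F1) to $f/(\vartheta u_v^2)$ and use Markov's inequality:

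$$\mathbb P\big(V_v>\sigma_v^2/\vartheta+\vartheta u_v^2\ell_v\big)\le e^{-\ell_v}.$$

A union bound over the nodes finishes the proof. ∎

Fix a representative of each cell in Lemma 2, and let $\mathbf x^h$ be the representative of $\mathbf x$ at scale $h$. The set $\mathcal J_h=\{\omega:|w_\omega(\mathbf x^h)|>2h\}$ depends only on the cell. We have $\mathcal J_H=\emptyset$ and

$$\{\omega:|w_\omega(\mathbf x)|>3h\}\subseteq\mathcal J_h\subseteq\{\omega:|w_\omega(\mathbf x)|>h\},\qquad \sum_hh^2|\mathcal J_h|\le2S.\tag{10}$$

Given disjoint groups $\mathcal B_1,\dots,\mathcal B_N\subseteq\Omega$, put

$$n_{ih}=|\mathcal B_i\cap\mathcal J_h|,\qquad W_i=\sum_hh^2n_{ih}1\{n_{ih}\ge10\}.$$

These quantities depend on $\mathbf x$. We call the groups *balanced* if, for all $\mathbf x\in\mathcal N$,

$$\sum_i\min\{W_i,U^2\}^4\le CS,\qquad \sum_{i:W_i>U^2}W_i\log\Big(e+\frac{W_iN}L\Big)\le CL.\tag{11}$$

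Singletons are balanced, and removing elements from groups preserves (11).

**Lemma 4 (Random slots are balanced).** Suppose $S\le C(m+L)$, and let $\Omega$ be divided into classes of size at most $m$. Independently for each class, place its elements into distinct slots among $m$, uniformly at random. Then the $m$ slots are balanced with probability at least $1-2e^{-L/k}$.

*Proof.* Fix a cell with $\nu_h=|\mathcal J_h|/m>0$ and a number $t\ge e^4$. Let

$$Z_h=\sum_in_{ih}\log(n_{ih}/\nu_h)\,1\{n_{ih}\ge\max(10,t\nu_h)\}.$$

Each $n_{ih}$ is a sum of independent Bernoulli variables with total mean $\nu_h$, so $\mathbb P(n_{ih}=q)\le(e\nu_h/q)^q$. By (F3),

$$\mathbb Ee^{Z_h/2}\le\Big(1+\sum_{q\ge\max(10,t\nu_h)}(e^2\nu_h/q)^{q/2}\Big)^m\le\exp\big(C|\mathcal J_h|t^{-4}\big).$$

Write $U^2=2^{a_*}$, and use $t=e^42^a$ for the integers $0\le a\le a_*$. By Lemma 2, with probability at least $1-2e^{-L/k}$, all cells and all $a$ satisfy

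$$Z_h\le C|\mathcal J_h|2^{-4a}+2\ell_h+2(a_*-a).$$

Since $k\le L\le256\,S\,2^{-4a_*}$, it follows that $\sum_hh^2Z_h\le CS2^{-4a}$ for every $\mathbf x$.

Put $\sigma^2=2S/m$. By (10), the weights $h^2\nu_h/\sigma^2$ sum to at most one. Apply Jensen's inequality with these weights to the convex function $(y-t)_+\log y$, which vanishes at zero, at the points $n_{ih}1\{n_{ih}\ge10\}/\nu_h$. Summing over $i$ gives

$$\sum_{i:W_i>2e^42^a\sigma^2}W_i\log(W_i/\sigma^2)\le2\sum_hh^2Z_h\le CS2^{-4a}.\tag{12}$$

Since $\sum_iW_i\le2S$, the case $a=0$ yields

$$\sum_iW_i\log(e+W_i/\sigma^2)\le CS.\tag{13}$$

If $L\ge m$, then $S\le CL$ and $U\le C$, so (13) implies (11).

If $L<m$, then $\sigma^2\le C$, and (12)–(13) give

$$\sum_{i:W_i>z}W_i\log(e+W_i/\sigma^2)\le CSz^{-4}\qquad(1\le z\le U^2).$$

The first part of (11) follows from

$$\min\{W,U^2\}^4\le W+8W\sum_{z\in\{1,2,4,\dots,U^2\}}z^31\{W>z\}.$$

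For the second part, take $z=U^2$. If $W_i>U^2\ge\sqrt\kappa$, then $W_im/L=2\kappa^2W_i/\sigma^2\le C(W_i/\sigma^2)^5$. The logarithm in (11) is therefore at most $C\log(e+W_i/\sigma^2)$. ∎

**Lemma 5 (Chaos bound).** Let $\mathcal B_1,\dots,\mathcal B_N$ be fixed balanced groups with $\sum_{\omega\in\mathcal B_i}\lambda_\omega\le17$. Put $\mathbf w_i(\mathbf x)=(w_\omega(\mathbf x))_{\omega\in\mathcal B_i}$, and let $\boldsymbol\xi_i,\boldsymbol\xi_i'$ be independent standard Gaussian vectors of the same real dimension. With probability at least $1-Ce^{-L/k}$, the process

$$Q(\mathbf x)=\sum_i\langle\boldsymbol\xi_i,\mathbf w_i(\mathbf x)\rangle\langle\boldsymbol\xi'_i,\mathbf w_i(\mathbf x)\rangle$$

satisfies $\max_{\mathbf x\in\mathcal N}|Q(\mathbf x)|\le C\sqrt{LS}$.

*Proof. (i) Decomposition.* For a scale $u\ge1$, let $\hat{\mathbf w}_i^u$ be $\mathbf w_i(\mathbf x^u)$ with the coordinates outside $\mathcal J_u$ set to zero. Put $\mathbf r_i^u=\mathbf w_i(\mathbf x)-\hat{\mathbf w}_i^u$ and, for $u<H$, $\mathbf d_i^u=\hat{\mathbf w}_i^u-\hat{\mathbf w}_i^{2u}$. By (10), coordinate $\omega$ of $\mathbf r_i^u$ has squared modulus at most

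$$\min\{|w_\omega(\mathbf x)|,3u\}^2\le36\sum_{h\le u}h^21\{\omega\in\mathcal J_h\}.$$

Consequently,

$$\|\mathbf r_i^u\|\le\|\mathbf w_i(\mathbf x)\|,\qquad \|\mathbf r_i^u\|^2,\ \|\mathbf d_i^u\|^2\le C(u^2+W_i).\tag{14}$$

Also, $W_i\le2\|\mathbf w_i(\mathbf x)\|^2\le34k<H^2$.

Let $h_i$ be the largest scale $h\ge1$ with $n_{ih}>0$, or zero if there is none. Then $\sum_ih_i^2\le2S$, and $\mathbf d_i^u=0$ for $u>h_i$.

Call $i$ *heavy* if $\max\{\sqrt{W_i},h_i/\kappa\}>U$, and then let $u_i$ be the least scale that is at least this maximum. Otherwise call $i$ *light* and put $u_i=1$. The definitions and (11) give

$$\sum_{i\text{ heavy}}u_i^2\le CL,\qquad \sum_{i\text{ light}}W_i^4\le CS,\qquad h_i\le\kappa Uu_i.\tag{15}$$

Write $\bar{\mathbf r}_i^u=(\mathbf r_i^u+\mathbf r_i^{2u})/2$. Since $\mathbf r_i^H=\mathbf w_i(\mathbf x)$, telescoping gives

$$Q(\mathbf x)=\sum_i\langle\boldsymbol\xi_i,\mathbf r_i^{u_i}\rangle\langle\boldsymbol\xi_i',\mathbf r_i^{u_i}\rangle+Q_1+Q_2,\tag{16}$$

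where

$$Q_1=\sum_i\sum_{u_i\le u\le h_i}\langle\boldsymbol\xi_i',\mathbf d_i^u\rangle\langle\boldsymbol\xi_i,\bar{\mathbf r}_i^u\rangle,$$

and $Q_2$ is $Q_1$ with $\boldsymbol\xi$ and $\boldsymbol\xi'$ exchanged.

*(ii) The forest.* Put $\mathcal C_u=\{i:u^2/4<W_i\le u^2\}$ for $u>U$, and $\mathcal C_u=\emptyset$ otherwise. The node of $\mathbf x$ at scale $u\ge1$ consists of its cell at that scale and the sets $\mathcal C_{u'}$, $u'\ge u$. Its parent is the node of $\mathbf x$ at scale $2u$.

For each $u'\ge u$, this node determines $\hat{\mathbf w}_i^{u'}$, the set $\{i:h_i=u'\}$, and the heavy indices with $u_i=u'$. To see the last claim, let $u'>U$. Then $u_i\ge u'$ exactly when $i\in\bigcup_{u''\ge u'}\mathcal C_{u''}$ or $h_i>\kappa u'/2$.

Let $P_u$ be the law of a random set that contains each index independently with probability $\min\{1/2,(L/(u^2N))^2\}$. Then

$$-u^2\log P_u(\mathcal C_u)\le2L\min\Big\{\frac{u^2N}L,\frac L{u^2N}\Big\}+C\sum_{i\in\mathcal C_u}W_i\log\Big(e+\frac{W_iN}L\Big).$$

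By (11), these terms sum over $u$ to at most $CL$. The lengths $\ell'_u=\ell_u-\sum_{u'\ge u}\log P_{u'}(\mathcal C_{u'})$ therefore satisfy

$$\sum_{\text{nodes}}e^{-\ell'}\le e^{-L/k},\qquad \sum_{u\ge1}u^2\ell'_u(\mathbf x)\le CL.\tag{17}$$

*(iii) Light terms in (16).* By (14)–(15),

$$\sum_{i\text{ light}}\|\mathbf r_i^1\|^4\le C\sum_{i\text{ light}}\big(\|\mathbf w_i(\mathbf x)\|^2+W_i^4\big)\le CS,\qquad \max_{i\text{ light}}\|\mathbf r_i^1\|^2\le C\kappa.$$

Apply (F2) with $t=7L$ and a union bound over $\mathcal N$. The light terms sum to at most $C(\sqrt{LS}+L\kappa)\le C\sqrt{LS}$ in absolute value.

*(iv) Heavy terms in (16).* Put $f_i=\langle\boldsymbol\xi_i,\mathbf r_i^{u_i}\rangle$. Enlarge the forest so that a node at scale $u$ also carries an arbitrary integer $a_i$ for each heavy $i$ with $u_i\ge u$. Add $1+|a_i|$ to its length for each of these integers. The first bound in (17) persists, because $\sum_{a\in\mathbb Z}e^{-1-|a|}<1$.

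Apply Lemma 3 with $u_v=u$, with $\mathcal I_v$ the set of heavy $i$ having $u_i=u$, and with

$$\mathbf z_v(\mathbf y)=\big(ua_i(\mathbf w_i(\mathbf y)-\hat{\mathbf w}_i^u)\big)_{i\in\mathcal I_v}.$$

Given $\mathbf x$, follow the path on which $a_i$ is $f_i/u_i$ rounded toward zero. Put $E=\sum_{i\text{ heavy}}u_i^2a_i^2$. Since $W_i\le u_i^2$ for heavy $i$, the bounds (14), (15) and (17) give

$$E\le\sum_{i\text{ heavy}}u_ia_if_i\le C\vartheta\big(L+\sqrt{LE}\big)+CE/\vartheta.$$

Taking $\vartheta$ to be a large absolute constant gives $E\le CL$. Hence $\sum_{i\text{ heavy}}f_i^2\le2E+2\sum_{i\text{ heavy}}u_i^2\le CL$. The same holds for $\boldsymbol\xi'$. By the Cauchy–Schwarz inequality, the heavy terms contribute at most $CL$.

*(v) The terms $Q_1$ and $Q_2$.* For an integer $b\ge0$, let

$$\mathcal I_{u,b}=\{i:u_i\le u,\ h_i=2^bu\}.$$

This set is determined by the node at scale $u$. For fixed $b$, the sets are disjoint as $u$ varies. By (15), they are empty unless $2^b\le\kappa U\le2\kappa^{5/4}$, and we consider only such $b$. We also have

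$$\sum_uu^2|\mathcal I_{u,b}|\le2\cdot4^{-b}S.\tag{18}$$

Put $a_{iu}=\langle\boldsymbol\xi_i',\mathbf d_i^u\rangle$, and define

$$Q_{1,b}=\sum_u\sum_{i\in\mathcal I_{u,b}}a_{iu}\langle\boldsymbol\xi_i,\bar{\mathbf r}_i^u\rangle,\qquad E_b=\sum_u\sum_{i\in\mathcal I_{u,b}}a_{iu}^2\Big(1+\frac{W_i}{u^2}\Big).$$

We first bound $E_b$. If $u>U$, then $W_i\le u^2$ on $\mathcal I_{u,b}$. Apply (F2) at each such node with $t=\ell_u'+b$. By (14), (17) and (18), these scales contribute at most $C(4^{-b}S+(1+b)L)$.

If $u\le U$, then all indices in $\mathcal I_{u,b}$ are light. For fixed $\mathbf x$, these scales contribute a weighted sum of squares of independent standard normal variables. Each weight is at most $C(u^2+W_i^2)\le C\kappa$. By (15), (18) and the Cauchy–Schwarz inequality, the weights sum to at most $C2^{-b}S$. Thus (F2) with $t=7L+b$ and a union bound over $\mathcal N$ bound this contribution by $C(2^{-b}S+\kappa(1+b)L)$.

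Now $\kappa L=S/\kappa\le C2^{-4b/5}S$. Outside an event of probability $Ce^{-L/k-b}$, we therefore have $E_b\le C2^{-b/2}S$ for all $\mathbf x$.

Condition on $\boldsymbol\xi'$. Apply Lemma 3 with $u_v=u$, the sets $\mathcal I_{u,b}$, the lengths $\ell_u'+b$, the value $\vartheta=2^{-b/4}\kappa$, and

$$\mathbf z_v(\mathbf y)=\Big(a_{iu}\big(\mathbf w_i(\mathbf y)-\tfrac12(\hat{\mathbf w}_i^u+\hat{\mathbf w}_i^{2u})\big)\Big)_{i\in\mathcal I_{u,b}}.$$

Doing this for both $\boldsymbol\xi$ and $-\boldsymbol\xi$, and using (14) and (17), gives

$$|Q_{1,b}|\le C\vartheta(1+b)L+CE_b/\vartheta\le C(1+b)2^{-b/4}\sqrt{LS}.$$

The bounds and the failure probabilities are summable in $b$. Hence $|Q_1|\le C\sqrt{LS}$, and the same argument bounds $Q_2$. ∎

We can now prove the theorem. We take $C_1\ge e$, and no constant $C$ below depends on $C_1$.

**Step 1: Normalization.** Put

$$L=k\log\frac{en}{k\varepsilon},\qquad \Theta=\frac{\alpha m}L,\qquad S_0=\frac{m\rho_{\min}}{K\Theta}=\frac{C_1L}{\beta^2},\qquad \phi=\frac{\varepsilon L}{km}.$$

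By (4), $\Theta\ge1+T(\alpha\varepsilon/k)$. Since $\rho_{\min}\le\|\boldsymbol\Sigma\mathbf e_1\|^2\le K$, we have $eL\le S_0\le m$ and $\phi\le1/e$.

From now on, $\lambda_{ij}$ denotes the original strength divided by $\Theta$. Definition 1 and the inequality $e^{-1/\lambda}\le\lambda$ give

$$\sum_j\mathbb E\lambda_{ij}\le1,\qquad \sum_j\mathbb Ee^{-2/\lambda_{ij}}\le\sum_j\mathbb E\lambda_{ij}e^{-1/\lambda_{ij}}\le\phi.\tag{19}$$

Let $w_{ij}(\mathbf x)=\sqrt{n\lambda_{ij}/K}\,(\boldsymbol\Psi\mathbf x)_j$, so that $|w_{ij}(\mathbf e_l)|^2\le\lambda_{ij}$.

On each support of size $k$, take a $1/4$-net of the unit sphere of the norm $\|\boldsymbol\Sigma\mathbf x\|/\sqrt{\rho_{\min}}$, with at most $9^{2k}$ points. Let $\mathcal N$ be the union of these nets. Then $\log|\mathcal N|\le6L$. Each $\mathbf x\in\mathcal N$ has $\|\mathbf x\|\le1$ and $\sum_{i,j}\mathbb E|w_{ij}(\mathbf x)|^2=S_0$. The usual net bound for Hermitian forms gives

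$$\Delta\le\frac2{S_0}\max_{\mathbf x\in\mathcal N}\bigg|\sum_i\Big|\sum_jg_{ij}w_{ij}(\mathbf x)\Big|^2-S_0\bigg|.\tag{20}$$

**Step 2: Setting aside a few transmissions.** Put $\Lambda=\log(1/\phi)$. For the analysis only, we set aside three kinds of transmissions in each slot.

First, set aside all transmissions of strength greater than one. By (19), $\sum_j\mathbb E\lambda_{ij}1\{\lambda_{ij}>1\}\le e\phi$. By independence, the sum of their $\sqrt{\lambda_{ij}}$ has second moment at most $C\phi$.

Second, consider the strengths in $(4/\Lambda,1]$. By (19), their expected number is at most $e^{\Lambda/2}\phi=\sqrt\phi$. Set them all aside if there are at least two. The number set aside has second moment at most $2\phi$.

Third, among the positive strengths that are at most $\min\{1,4/\Lambda\}$, set aside the largest until the rest sum to at most $16$. Suppose more than $a$ are set aside, where $a\ge0$ is an integer, and put $a'=\max\{a,4\Lambda\}$. Summing over this class, we then have

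$$\sum_j\min\{a'\lambda_{ij}/16,\,1\}\ge a'.$$

Indeed, if $a'=4\Lambda$, no term is truncated. If $a'=a$, then either $a$ terms equal one, or no term outside the largest $a$ is truncated. The summands are independent, lie in $[0,1]$, and have total mean at most $a'/16$. Chernoff's bound shows that this event has probability at most $e^{-a'/2}\le\phi e^{-a/4}$. So the number set aside again has second moment at most $C\phi$.

Let $\mathcal B_i$ be the set of transmissions kept in slot $i$. Their strengths sum to at most $17$. By the three estimates,

$$R=k\sum_i\Big(\sum_{j\text{ set aside}}(1+|g_{ij}|)\sqrt{\lambda_{ij}}\Big)^2\quad\text{satisfies}\quad\mathbb ER\le Ckm\phi=C\varepsilon L.\tag{21}$$

Let $\Omega=\{(i,j):0<\lambda_{ij}\le1\}$, and define

$$Y=\max_{\mathbf x\in\mathcal N}\Big|\sum_{\omega\in\Omega}|w_\omega(\mathbf x)|^2-\mathbb E\sum_{\omega\in\Omega}|w_\omega(\mathbf x)|^2\Big|,$$

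$$G=\max_{\mathbf x\in\mathcal N}\bigg|\sum_i\Big(\Big|\sum_{\omega\in\mathcal B_i}g_\omega w_\omega(\mathbf x)\Big|^2-\|\mathbf w_i(\mathbf x)\|^2\Big)\bigg|.$$

The expectation in $Y$ lies between $S_0-eL$ and $S_0$. The transmissions set aside contribute at most $R$ to $\sum_\omega|w_\omega(\mathbf x)|^2$. Their contribution to the vector of slot outputs has squared norm at most $R$. Hence (20) and the Cauchy–Schwarz inequality give

$$\Delta\le\frac C{S_0}\big(Y+G+L+R+\sqrt{RS_0}\big).\tag{22}$$

**Step 3: The total received energy.** Let $Q$ be the process of Lemma 5 with every $\omega\in\Omega$ in a group of its own. The signs $\epsilon_\omega=\mathrm{sign}\langle\boldsymbol\xi_\omega,\boldsymbol\xi'_\omega\rangle$ are independent and uniform. In $\mathbb R^2$ we have $\mathbb E|\langle\boldsymbol\xi_\omega,\boldsymbol\xi'_\omega\rangle|=1$, so rotation invariance gives

$$\mathbb E[Q(\mathbf x)\mid\lambda,\epsilon]=\tfrac12\sum_\omega\epsilon_\omega|w_\omega(\mathbf x)|^2.$$

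By symmetrization and Jensen's inequality, $\mathbb EY\le4\,\mathbb E\max|Q|$.

Put $L'=L+k\sum_{\omega\in\Omega}e^{-2/\lambda_\omega}$. By (19), $\mathbb EL'\le2L$. Given the strengths, (7) holds with the pair $(aL',\,aL'+S_0+Y)$ for every $a\ge1$. Integrating the tail bound of Lemma 5 over $a$ yields

$$\mathbb EY\le C\,\mathbb E\sqrt{L'(L'+S_0+Y)}\le C\sqrt{L(S_0+\mathbb EY)}.$$

Since $Y$ is bounded, it follows that $\mathbb EY\le C\sqrt{LS_0}$.

The summands in $Y$ are bounded by $k$ and have total variance at most $kS_0$. For $t\ge0$, put $L_t=C(L+kt)$. By (F4) and Chernoff's bound, with probability at least $1-2e^{-t}$,

$$Y\le C\big(\sqrt{L_tS_0}+L_t\big),\qquad L'\le L_t.\tag{23}$$

On this event, (7) holds with the pair $(L_t,S_t)$, where $S_t=C(S_0+L_t)\le C(m+L_t)$.

**Step 4: Superposition within slots.** We may generate the strengths by first drawing $m$ values for each sensor, and then assigning them to slots by independent uniform permutations. The event (23) and the partitions of Lemma 2 depend only on the first stage. On this event, Lemma 4 shows that the slots are balanced with conditional probability at least $1-2e^{-t}$. Their subsets $\mathcal B_i$ are then balanced as well. Fix such strengths.

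Separating the real and imaginary parts of the slot outputs expresses the process in $G$ as the average of two processes, each distributed as

$$X(\mathbf x)=\sum_i\big(\langle\boldsymbol\xi_i,\mathbf w_i(\mathbf x)\rangle^2-\|\mathbf w_i(\mathbf x)\|^2\big).$$

Let $X'$ be an independent copy of $X$. By rotation invariance, $X-X'$ has the law of $2Q$, where $Q$ now refers to the groups $\mathcal B_i$. Moreover, $\mathrm{Var}\,X'(\mathbf x)=2\sum_i\|\mathbf w_i(\mathbf x)\|^4\le34kS_t$. Applying Chebyshev's inequality to $X'$ at a maximizer of $|X|$ gives

$$\mathbb P\big(\max|X|>2z+9\sqrt{kS_t}\big)\le2\,\mathbb P\big(\max|Q|>z\big).$$

Lemma 5 and (23) now show that, unconditionally and for all $t\ge0$,

$$\mathbb P\Big(Y+G>C\big(\sqrt{L_tS_0}+L_t\big)\Big)\le Ce^{-t}.\tag{24}$$

Integrating (24) and using (21)–(22) gives $\mathbb E\Delta\le C\sqrt{L/S_0}$.

For the probability bound, take $t=L/k+C$ in (24), and note that $e^{-L/k}\le\varepsilon$. By Markov's inequality, $R\le CL$ with probability at least $1-\varepsilon/2$. Thus $\Delta\le C\sqrt{L/S_0}$ with probability at least $1-\varepsilon$.

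Since $\sqrt{L/S_0}=\beta/\sqrt{C_1}$, a sufficiently large $C_1$ proves both assertions. ∎

### B. Proof of Theorem 2

Let $r=\max\{1,\lfloor\log_9(n/k)\rfloor\}$, so that $r\ge c\log(en/k)$. Let $P_i=\sum_j\lambda_{ij}|g_{ij}|^2$ be the total power in slot $i$, with the original strengths. Because $\boldsymbol\Psi$ is unitary, row $i$ of $\mathbf A$ has squared norm $nP_i/m$.

**Step 1: A deterministic inequality.** We claim that every set $\mathcal I$ of at most $r$ slots satisfies

$$\max_{\|\mathbf x\|=1,\ \|\mathbf x\|_0\le k}\|\mathbf{Ax}\|^2\ge\frac k{8m}\sum_{i\in\mathcal I}P_i.\tag{25}$$

Let $\mathbf a_1,\dots,\mathbf a_n$ be the columns of $\mathbf A$ restricted to $\mathcal I$. There is a family of at most $n/k$ unit vectors such that each $\mathbf a_l$ has $|\mathbf z^*\mathbf a_l|\ge\|\mathbf a_l\|/2$ for some member $\mathbf z$. If $r=1$, one vector suffices. Otherwise, take a $1$-net of the unit sphere, which needs at most $9^r\le n/k$ points.

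Assign each column to such a vector, and split each resulting class into as few sets of at most $k$ columns as possible. This produces at most $2n/k$ sets. One of them, say $\mathcal S$, therefore has

$$\sum_{l\in\mathcal S}\|\mathbf a_l\|^2\ge\frac k{2n}\sum_{l=1}^n\|\mathbf a_l\|^2=\frac k{2m}\sum_{i\in\mathcal I}P_i.$$

The submatrix with these columns has squared operator norm at least $\sum_{l\in\mathcal S}|\mathbf z^*\mathbf a_l|^2$, where $\mathbf z$ is their common unit vector. This proves (25).

**Step 2: From the strongest slots to the clipping level.** If $m<r$, then (25) with all slots gives $B\ge k/8$, contrary to the hypothesis. Hence $q=\lfloor m/r\rfloor\ge m/(2r)$.

Put $M=\mathbb E\max_{i\le q}P_i$, and note that $M\ge1$. Apply (25) to the strongest slot in each of $r$ disjoint windows of length $q$. Taking expectations gives

$$B\ge\frac{krM}{8m}\ge\frac{kM}{16q}.\tag{26}$$

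Write $Y_{ij}=\lambda_{ij}|g_{ij}|^2$. By Markov's inequality, all $Y_{ij}$ with $i\le q$ are at most $2M$ with probability at least $1/2$. Consider the disjoint events on which a given $Y_{ij}$ is the only one that exceeds $2M$. By independence,

$$M\ge\frac q2\sum_j\mathbb E\,Y_{1j}1\{Y_{1j}>2M\}.$$

Together with (26), this gives

$$\sum_j\mathbb E(Y_{1j}-2M)_+\le\frac{2M}q\le\frac{32B}k.$$

Therefore $T(32B/k)\le2M$, and

$$1+T(32B/k)\le3M\le\frac{24Bm}{kr}.$$

Rearranging proves the theorem. ∎
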